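# ℓ¹ MINIMIZATION ON UNCENTERED RANDOM MATRICES; AN EXPONENTIAL GAP BETWEEN GREEDY AND NON-ADAPTIVE COORDINATE DESCENT FROM A COLD START

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare sweep patterns in coordinate descent for $\min_u |u|_1+\lambda\|Au-f\|^2$, started at $u=0$. Here $f=Ax$, the signal $x$ is $s$-sparse, and $A$ is an $m\times n$ matrix with independent entries uniform in $[0,1]$, after column normalization. Its columns have inner products near $3/4$. Let $b=\log(n+\lambda\|x\|)$ and $m\ge Csb^2\log^3n$. With high probability, a greedy sweep comes within $C\sqrt s/\lambda$ of every such $x$ in $O(sb)$ updates. If $m+s\le 3n/4$ and the spikes are placed at random, every sweep pattern chosen independently of the signal needs $\Omega(\lambda\sqrt n\|x\|)$ updates to reach a small constant relative error in expectation.

If $x$ has a fixed fraction of its spikes above $C/\lambda$ and a fixed fraction below $-C/\lambda$, the longest-step rule converges to an exact minimizer at $O(s)$ updates per digit. A cyclic sweep needs $\Omega(s^3)$ per digit from almost every nearby point with the right support. If in addition all spikes exceed $C\sqrt s/\lambda$ in size, two Bregman steps with inner tolerance $\tau\le1/(2\lambda)$ recover $x$ within $C\tau\sqrt s$. The results also hold for other uncentered subgaussian entries and for equicorrelated Gaussian designs.

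*Key words and phrases.* Basis pursuit, lasso, greedy sweep, correlated columns, Bregman iteration.

## 1. Introduction.

Our problem is to recover a vector $x\in\mathbb R^n$ with at most $s$ nonzero entries from $m<n$ measurements $f=Ax$, either by basis pursuit,
$$\min_u |u|_1\quad\text{subject to } Au=f, \tag{1}$$
or by the lasso,
$$\min_u E(u)=|u|_1+\lambda\|Au-f\|^2. \tag{2}$$

Li and Osher [10] solved (2) by greedy coordinate descent, and (1) by placing that method inside a Bregman iteration [17]. On matrices with entries uniform in $[0,1]$, their greedy sweep ran several hundred times faster than the sequential sweep of [3], and two Bregman steps gave nearly the final accuracy. On Gaussian matrices they reported a number of updates proportional to $s$. Their theorems give no rates.

The uniform matrices lie outside the restricted isometry theory. Any two normalized columns have inner product close to $3/4$, and the Gram matrix of $s$ columns has condition number of order $s$. It is known that $\ell^1$ minimization tolerates such correlation [13]. We ask how many coordinate updates it takes, and prove the following for $b=\log(n+\lambda\|x\|)$ and $m\ge Csb^2\log^3 n$.

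* Each of the three greedy rules compared in [10] reaches error $C\sqrt s/\lambda$ in $O(sb)$ updates, for every $s$-sparse signal (Theorem 2.6).
* For signals with a fixed fraction of large spikes of each sign, the longest-step rule visits only $O(s)$ coordinates and gains one digit per $O(s)$ updates (Theorem 2.7). If all spikes are large enough, the Bregman method of [10] solves (1) at the same cost (Theorem 3.1).
* On any matrix with unit columns and $m+s\le3n/4$, a non-adaptive sweep started at zero needs $\Omega(\lambda\sqrt n\|x\|)$ updates for randomly placed spikes (Theorem 4.1). Once $\lambda\|x\|\ge n$, this is exponential in $b$.
* Near a solution with $k$ nonzero entries, where $1\ll k\ll m/\log n$, the sequential sweep typically needs $\Omega(k^2)$ passes per digit (Theorem 4.3). A warm start therefore does not remove its disadvantage.

### 1.1. Coordinate descent.

Greedy selection for (2) also appears in [16]. General analyses [1, 8, 11] give sublinear rates, and linear rates under strong convexity or a similar growth condition. Strong convexity fails when $m<n$. The tendency of greedy sweeps to keep the iterates sparse is studied in [2]. In [20], linear convergence is proved for a method with continuation and active sets, under upper and lower sparse eigenvalue conditions.

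For $\lambda=\infty$ the greedy method is matching pursuit. It converges exponentially under an exact recovery condition, which excludes all wrong selections [5, 15]. Orthogonal matching pursuit tolerates wrong selections [19], but it refits all coefficients at every step. We allow wrong selections and show that they are rare. The main tool is Lemma 2.4: although all columns are strongly correlated, the common part alone cannot make a new coordinate win the selection.

Sun and Ye [14] showed that cyclic descent is slow on an exactly equicorrelated quadratic, see also [9], and they observed slowness numerically for uniform random matrices. Theorem 4.3 extends the rate in their example to the random matrices considered here.

### 1.2. Outline.

In §2 we describe the matrices and analyze greedy sweeps for (2). In §3 we treat (1). The lower bounds for other sweeps are in §4, and §5 concludes.

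Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $A$ has unit columns $a_j$. The positive constants $C,c$ may change from line to line. They depend only on the parameters $\rho,\beta$ introduced below and, for random matrices, on the law of the entries.

## 2. Solving the unconstrained problem.

### 2.1. The coordinate subproblem and greedy sweeps.

Put $\mu=1/(2\lambda)$, $G=A^\top A$ and
$$\Phi(u)=\mu E(u)=\tfrac12\|Au-f\|^2+\mu|u|_1,\qquad g=A^\top(f-Au).$$
The minimizer of $\Phi$ in the $j$th coordinate is $\tilde u_j=\operatorname{shrink}(u_j+g_j,\mu)$, where $\operatorname{shrink}(y,\mu)=\operatorname{sign}(y)(|y|-\mu)_+$. Write
$$h=\tilde u-u,\qquad \xi=g-h,\qquad \gamma=|h|_\infty .$$
Then $\xi_j$ is the projection of $u_j+g_j$ onto $[-\mu,\mu]$, and $\xi_j=\mu\operatorname{sign}\tilde u_j$ if $\tilde u_j\ne0$. In particular, $\gamma=0$ implies that $u$ is a minimizer. Replacing $u_j$ by $\tilde u_j$ lowers $\Phi$ by
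$$\tfrac12h_j^2+\big(\mu|u_j|-\xi_ju_j\big). \tag{3}$$
The bracket is nonnegative, and it vanishes if $|u_j|>|h_j|$.

> **Algorithm** (*Coordinate descent*). Set $u^0=0$. For $t=0,1,\dots$, choose $j_t$ and obtain $u^{t+1}$ from $u^t$ by replacing $u^t_{j_t}$ with $\tilde u^t_{j_t}$.

The three rules in [10] maximize, respectively:

* the step $|h_j|$, which we call the *longest-step rule*;
* the decrease (3);
* the slope $\operatorname{dist}(g_j,\mu\,\partial|u_j|)$.

We call a sweep *greedy* if at every step
$$|g^t_{j_t}|\ge |g^t|_\infty-4\mu. \tag{4}$$
All three rules are greedy. The first and third scores differ from $|g_j|$ by at most $\mu$. The square root of twice (3) lies between $|h_j|$ and $|h_j|+2\mu$, hence between $|g_j|-\mu$ and $|g_j|+3\mu$.

### 2.2. Matrices with a common factor.

**Definition 2.1.** Let $0<\rho<1$ and $\nu>0$. We say that $A$ is *of class* $(\rho,\nu)$ if
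$$G=ww^\top+(1-\rho)I+\Gamma,$$
where $|w_j-\sqrt\rho|\le\nu$ for all $j$, and $\|\Gamma_{TT}\|\le\nu\sqrt{|T|}$ for all index sets with $|T|\le\nu^{-2}$.

**Proposition 2.2.** *Let $Y\in\mathbb R^{m\times n}$ have i.i.d. subgaussian entries of mean 0 and variance 1. Let $z\in\mathbb R^m$ be the all-ones vector or an independent standard Gaussian vector. Obtain $A$ by normalizing the columns of*
$$X=\sqrt\rho\,z\mathbf 1^\top+\sqrt{1-\rho}\,Y.$$
*If $m\ge C\log n$, then with probability at least $1-1/n$ the matrix $A$ is of class $(\rho,\nu)$ with $\nu=C\sqrt{\log n/m}$.*

Entries uniform in $[0,1]$ give $\rho=3/4$, and fair $0/1$ entries give $\rho=1/2$. A Gaussian $z$ and $Y$ give the equicorrelated design.

*Proof.* By [4, Theorem 9.2], if $0<\delta<1$ and $m\ge C\delta^{-2}(k\log(en/k)+\log(2/\varepsilon))$, then with probability at least $1-\varepsilon$ all $k\times k$ principal submatrices of $Y^\top Y/m-I$ have norm at most $\delta$.

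Let $\nu_0=C\sqrt{\log n/m}$ and $y=Y^\top z/(\sqrt m\|z\|)$. A union bound over $k$ and the usual subgaussian tail bounds give, with probability at least $1-1/n$,
$$\|(Y^\top Y/m-I)_{TT}\|\le\nu_0\sqrt{|T|}\ \ \text{for }|T|<\nu_0^{-2},\qquad |y|_\infty\le\nu_0,\qquad \big|\|z\|/\sqrt m-1\big|\le\nu_0 .$$
With $\omega=\sqrt{\rho/m}\,\|z\|\mathbf 1+\sqrt{1-\rho}\,y$ we have
$$X^\top X/m=\omega\omega^\top+(1-\rho)(Y^\top Y/m-yy^\top).$$
Here $\omega_j=\sqrt\rho+O(\nu_0)$ and $\|y_T\|^2\le\nu_0^2|T|\le\nu_0\sqrt{|T|}$. The diagonal entries are $1+O(\nu_0)$, so normalization multiplies this matrix on both sides by a diagonal matrix $I+O(\nu_0)$. The claim follows with $\nu=C\nu_0$. □

For the rest of §2 and in §3, $A$ is any matrix of class $(\rho,\nu)$. Put $\kappa=(1-\rho)/2$. If $\nu\sqrt K\le c$, then $\sqrt\rho/2\le w_j\le3\sqrt\rho/2$, and every $K$-sparse $v$ satisfies
$$(w^\top v)^2+\kappa\|v\|^2\le\|Av\|^2\le(w^\top v)^2+2\|v\|^2 . \tag{5}$$
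For a nonempty set $P$ with $|P|\le K$ we also have $\|w_P\|\,|w^\top v|\le\|(Gv)_P\|+2\|v\|$. Therefore
$$|w^\top v|\le C\Big(\max_{j\in P}|(Gv)_j|+\|v\|/\sqrt{|P|}\Big). \tag{6}$$

The next lemma is the standard restricted eigenvalue estimate for the lasso. Its first step is the transfer argument of [12].

**Lemma 2.3.** *Let $\nu\sqrt s\le c$ and $\mu>0$. Let $x$ be $s$-sparse with $|A^\top(f-Ax)|_\infty\le\mu/2$. For every $u$, the error $e=u-x$ satisfies*
$$\|e\|\le\frac{\|Ae\|}{\sqrt\kappa}+\frac{|e|_1}{8\sqrt s},\qquad \Phi(u)-\Phi(x)\ge\tfrac14\|Ae\|^2+\tfrac\mu4|e|_1-\frac{4s\mu^2}\kappa .$$

*Proof.* Assume $e\neq0$ and let $k=1+\lceil64s/\kappa\rceil$. Consider the random vector that, with probability $|e_i|/|e|_1$, equals $|e|_1\operatorname{sign}(e_i)$ times the $i$th basis vector. Let $v$ be the average of $k$ independent copies. By (5),
$$0\le\mathbb E\,v^\top(G-\kappa I)v=(1-1/k)\,e^\top(G-\kappa I)e+(1-\kappa)|e|_1^2/k .$$
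This gives the first inequality. Since $|u|_1-|x|_1\ge|e|_1-2\sqrt s\|e\|$, it follows that
$$\Phi(u)-\Phi(x)\ge\tfrac12\|Ae\|^2+\tfrac\mu4|e|_1-2\mu\sqrt{s/\kappa}\,\|Ae\| ,$$
which implies the second. □

### 2.3. How new coordinates enter.

A coordinate outside the support of the error can have a nearly maximal gradient only if that gradient is unusually large or the perturbation $\Gamma$ favors it.

**Lemma 2.4.** *Let $\nu\sqrt K\le c$, let $e$ be $K$-sparse, and let $e_j=0$. With $R=\|Ae\|$ and $M=|Ge|_\infty$,*
$$\frac{R^2}{K}\le CM\Big(M-|(Ge)_j|+|(\Gamma e)_j|+\nu R\Big).$$

*Proof.* Replacing $e$ by $-e$ if necessary, assume $\sigma=w^\top e\ge0$. The bounds on $w$ then give $|e_-|_1\le3|e_+|_1$, so
$$R^2=\langle e,Ge\rangle\le4M|e_+|_1. \tag{7}$$
Since $|(Ge)_j|\le(\sqrt\rho+\nu)\sigma+|(\Gamma e)_j|$, we have
$$M-(\sqrt\rho-\nu)\sigma\le d:=M-|(Ge)_j|+|(\Gamma e)_j|+2\nu\sigma,$$
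and $d\ge0$. For every $i$, the inequality $(Ge)_i\le M$ now gives $(1-\rho)e_i\le d+|(\Gamma e)_i|$. Summing over the positive entries of $e$ yields
$$(1-\rho)|e_+|_1\le Kd+K\nu\|e\|.$$
Insert this in (7), and use $\sigma\le R$ and $\|e\|\le R/\sqrt\kappa$ from (5). □

The error changes with time, so $\Gamma$ may favor different coordinates at different steps. We control this with the dyadic decomposition used for the Rademacher–Menshov inequality [7].

**Lemma 2.5.** *Let $v^0,\dots,v^{N-1}$ have norm at most $V$. Suppose that $v^0$ is $K$-sparse, that consecutive vectors differ in at most one coordinate, and that $K+2N\le\nu^{-2}$. For any $B\subset\{0,\dots,N-1\}$ and distinct indices $(i_t)_{t\in B}$,*
$$\Big(\sum_{t\in B}(\Gamma v^t)_{i_t}^2\Big)^{1/2}\le C\nu\sqrt{K+N}\,\log(2N)\,V .$$

*Proof.* The contribution of $v^0$ is at most $\nu\sqrt{K+N}\,V$. The binary expansion of $t$ splits $[0,t)$ into dyadic intervals $I$ of distinct lengths, and $v^t-v^0$ is the sum of the increments $\Delta_I$ over these intervals. If $I$ is used for $t$, then $t$ lies in the next interval $I'$ of the same length.

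Fix a length $2^l<N$. Each $\Delta_I$ is $2^l$-sparse and has norm at most $2V$. Hence
$$\sum_{t\in B\cap I'}(\Gamma\Delta_I)_{i_t}^2\le\nu^2\,2^{l+1}\cdot4V^2 .$$
There are at most $N/2^l$ such intervals, so this length contributes at most $\nu\sqrt{8N}\,V$ to the norm. Sum over $l$. □

### 2.4. Reaching the signal.

Fix a set $S\supset\operatorname{supp}x$ with $|S|=s$. Put
$$T_t=S\cup\{j_0,\dots,j_{t-1}\},\qquad e^t=u^t-x,\qquad R_t=\|Ae^t\|,\qquad M_t=|Ge^t|_\infty .$$
Then $e^t$ is supported in $T_t$. We call step $t$ *new* if $j_t\notin T_t$. The next theorem allows noise, and it allows $\mu=0$, which is matching pursuit.

**Theorem 2.6.** *Let $x$ be $s$-sparse. Let $\theta>0$ satisfy $\theta\ge\mu$ and $\theta\ge|A^\top(f-Ax)|_\infty$. Suppose that*
$$\nu\sqrt s\,L\log(2s)\le c,\qquad\text{where } L=\log\big(2s+\|Ax\|/\theta\big). \tag{8}$$
*Then for every greedy sweep there is a time $t_1\le CsL$ with $|T_{t_1}|\le2s$ at which $u=u^{t_1}$ satisfies*
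$$\|A(u-x)\|+\|u-x\|\le C\theta\sqrt s,\qquad |u-x|_1\le C\theta s. \tag{9}$$
*If $\theta=\mu$ and $|A^\top(f-Ax)|_\infty\le\mu/2$, then (9) also holds for all later iterates and for every minimizer of (2).*

*Proof.* Let $C_1$ be a large constant, fixed below. Let $t_1$ be the first time at which $R_t\le C_1\theta\sqrt s$ or $|T_t|=2s$. For $t<t_1$, (5) gives
$$M_t\ge R_t^2/|e^t|_1\ge R_t\sqrt{\kappa/(2s)}\ge16\theta . \tag{10}$$
By (4), $|(Ge^t)_{j_t}|\ge M_t-6\theta$. The step taken equals $-(Ge^t)_{j_t}+\epsilon_t$ with $|\epsilon_t|\le2\theta$. Therefore
$$R_{t+1}^2=R_t^2-(Ge^t)_{j_t}^2+\epsilon_t^2\le R_t^2-\tfrac14M_t^2\le\Big(1-\frac\kappa{8s}\Big)R_t^2. \tag{11}$$

For $i\ge0$ let $r_i=2^iC_1\theta\sqrt s$. The $i$th *epoch* is the interval of times $t<t_1$ with $r_i<R_t\le2r_i$. At most $CL$ epochs are nonempty. By (11), each has at most $Cs$ steps and satisfies $\sum M_t^2\le16r_i^2$. In particular $t_1\le CsL$.

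Suppose the $i$th epoch contains $p$ new steps, so $p\le s$. At each of them Lemma 2.4 gives
$$r_i^2/s\le CM_t\big(\theta+|(\Gamma e^t)_{j_t}|+\nu r_i\big).$$
New steps have distinct indices. Summing, and applying the Cauchy–Schwarz inequality and Lemma 2.5, we get
$$p\,r_i^2/s\le Cr_i\big(\theta\sqrt p+\nu\sqrt s\log(2s)\,r_i\big).$$
It follows that
$$p\le Cs\big(4^{-i}C_1^{-2}+\nu\sqrt s\log(2s)\big),$$
with $C$ independent of $C_1$. The total number of new steps is thus at most $Cs\big(C_1^{-2}+\nu\sqrt s\,L\log(2s)\big)$. This is less than $s$ if $C_1$ is large and the constant in (8) is small. Hence $|T_{t_1}|<2s$, so $R_{t_1}\le C_1\theta\sqrt s$, and (9) follows from (5).

Under the last hypotheses, (9) gives $\Phi(u^{t_1})\le\Phi(x)+Cs\mu^2$. Later iterates and minimizers have no larger energy, so Lemma 2.3 gives (9) for them. □

**Remark 1.** Take $f=Ax$ and $\theta=\mu$. Since $\|Ax\|\le\sqrt s\|x\|$, we have $L\le Cb$. For the matrices of Proposition 2.2, condition (8) therefore holds when $m\ge Csb^2\log^3n$. One draw of $A$ serves for all such $x$ and $\lambda$.

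### 2.5. Convergence to an exact minimizer.

When the steps become smaller than $\mu$, the shrinkage is no longer a small perturbation. Tiny nonzero coordinates may then carry most of the excess energy, while the longest-step rule passes over them. Inequality (14) below removes their contribution.

In this subsection, if $\gamma_t=0$ the iterates are constant from then on, and we take $j_t\in S$.

**Theorem 2.7.** *Fix $\beta>0$. Let $f=Ax$ with $x$ $s$-sparse, let $\mu>0$, and assume (8) with $\theta=\mu$. Suppose that at least $\beta s$ entries of $x$ are $\ge C_2\mu$ and at least $\beta s$ are $\le-C_2\mu$, where $C_2=C_2(\rho,\beta)$. Then under the longest-step rule:*

1. *$|T_t|\le C_0s$ for all $t$, with $C_0=C_0(\rho)$;*
2. *the iterates converge to a minimizer $u^*$ of (2);*
3. *for each integer $l\ge0$, we have $\gamma_t\le2^{-l}\mu$ for some $t\le Cs(L+l)$, and*
$$\|u^t-u^*\|\le C2^{-l}\mu\sqrt s\qquad\text{for all }t\ge Cs(L+l).$$

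*Proof.* By Theorem 2.6, Lemma 2.3 and (3), there is $C_3=C_3(\rho)$ such that
$$R_t+\|e^t\|\le C_3\mu\sqrt s\quad(t\ge t_1),\qquad \sum_{t\ge t_1}\gamma_t^2\le C_3^2s\mu^2. \tag{12}$$
Call a time $t\ge t_1$ *quiet* if $\gamma_t\le\mu/2$. At most $4C_3^2s$ times $t\ge t_1$ are not quiet.

Fix an integer $C_0\ge5+4C_3^2$ and put $K=C_0s$. Let $t_*$ be the first time with $|T_t|=K$, or $\infty$ if there is none. We shall show that $t_*=\infty$.

*Step 1: the large spikes.* Choose $C_2$ so that, by (12), at most $\beta s/4$ coordinates have $|e_j^t|\ge(C_2-1)\mu$ at any given $t\ge t_1$. At a quiet time, every other coordinate with $|x_j|\ge C_2\mu$ has $\operatorname{sign}\tilde u^t_j=\operatorname{sign}x_j$, and hence $\xi^t_j=\mu\operatorname{sign}x_j$.

At a quiet time there are thus sets $P,Q$ of equal size $q\ge3\beta s/4$ with $g^t\ge\mu/2$ on $P$ and $g^t\le-\mu/2$ on $Q$. For $y=\mathbf 1_P-\mathbf 1_Q$, (5) gives $\|Ay\|^2\le(2q\nu)^2+4q\le8q$. Since $q\mu\le\langle y,g^t\rangle\le\|Ay\|R_t$, we obtain $R_t\ge c\mu\sqrt s$.

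*Step 2: quiet new steps.* Let $t<t_*$ be quiet and new, and write $j=j_t$. Then $u_j^t=0$ and $h_j^t\ne0$. So for all $i$,
$$|g^t_j|-\mu=|h^t_j|\ge|h^t_i|\ge|g^t_i|-\mu .$$
As $g^t=-Ge^t$, this says that $|(Ge^t)_j|=M_t\le3\mu/2$. Lemma 2.4, Step 1 and (12) now give a constant $c_4>0$ such that
$$|(\Gamma e^t)_{j_t}|\ge c_4\mu, \tag{13}$$
provided that $\nu\sqrt s$ is small enough.

*Step 3: halving the longest step.* Let $a\le t_*$ be quiet. Let $N$ satisfy $2N\le\nu^{-2}$ and $\nu\sqrt N\log(2N)\le1$. For $a\le t\le\min(a+N,t_*)$ put $\Delta^t=u^t-u^a$, and let $W^2$ be the maximum over these $t$ of
$$\sum_{a\le i<t}\gamma_i^2+\|A\Delta^t\|^2 .$$
Each $\Delta^t$ is $K$-sparse, so $\|\Delta^t\|\le CW$. We claim that $W\le C_5\gamma_a\sqrt s$, with $C_5$ independent of $N$.

Fix $t$. Let $B$ be the set of times $i\in[a,t)$ at which $j_i$ is chosen for the first time since $a$. Then $|B|\le K$. Expanding $\Phi$ at $u^a$, and using $g^a=h^a+\xi^a$ and $\xi_j^au_j^t\le\mu|u_j^t|$, we get
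$$\Phi(u^a)-\Phi(u^t)\le\langle h^a,\Delta^t\rangle-\tfrac12\|A\Delta^t\|^2+\sum_{i\in B}\big(\mu|u^a_{j_i}|-\xi^a_{j_i}u^a_{j_i}\big).$$
On the other hand, (3) gives
$$\Phi(u^a)-\Phi(u^t)\ge\tfrac12\sum_{a\le i<t}\gamma_i^2+\sum_{i\in B}\big(\mu|u^a_{j_i}|-\xi^i_{j_i}u^a_{j_i}\big).$$

The two sums over $B$ differ by the terms $u^a_j(\xi^i_j-\xi^a_j)$ with $j=j_i$. If $|u_j^a|>\gamma_a$, then $\xi_j^a=\mu\operatorname{sign}u_j^a$ and the term is nonpositive. Otherwise it is at most $\gamma_a|g_j^i-g_j^a|$, because $u_j^i=u_j^a$ and projection is nonexpansive. Therefore
$$\tfrac12\sum_{a\le i<t}\gamma_i^2+\tfrac12\|A\Delta^t\|^2\le\gamma_a|\Delta^t|_1+\gamma_a\sum_{i\in B}|(G\Delta^i)_{j_i}| . \tag{14}$$

For $i\in B$ we have $\Delta^i_{j_i}=0$, so
$$(G\Delta^i)_{j_i}=w_{j_i}w^\top\Delta^i+(\Gamma\Delta^i)_{j_i}.$$
By Lemma 2.5, the absolute values of the last terms sum to at most $C\sqrt s\,W$.

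It remains to bound $w^\top\Delta^i$. If $i$ is quiet, Step 1 gives at least $\beta s/2$ coordinates in $S$ on which $\xi^i=\xi^a$, and there $|(G\Delta^i)_j|\le\gamma_i+\gamma_a$. If $i$ is not quiet, then every coordinate has $|(G\Delta^i)_j|\le\gamma_i+\gamma_a+2\mu\le5\gamma_i+\gamma_a$. In both cases (6) gives
$$|w^\top\Delta^i|\le C(\gamma_i+\gamma_a+W/\sqrt s).$$
Since $\sum_{i\in B}\gamma_i\le\sqrt K\,W$, (14) becomes $W^2\le C\gamma_a(\sqrt s\,W+s\gamma_a)$. This proves the claim.

Now take $N=\lceil4C_5^2s\rceil$, which (8) permits. If $a+N\le t_*$, the claim shows that some $i\in[a,a+N)$ has $\gamma_i\le\gamma_a/2$.

Let $a_0$ be the first quiet time. Then $a_0\le t_1+4C_3^2s$, and so $a_0<t_*$. As long as $a_l+N\le t_*$, choose $a_{l+1}\in[a_l,a_l+N)$ with $\gamma_{a_{l+1}}\le\gamma_{a_l}/2$. Summing the displacements over these windows gives
$$\gamma_{a_l}\le2^{-l-1}\mu,\qquad\|u^t-u^{a_l}\|\le C2^{-l}\mu\sqrt s\quad(a_l\le t\le t_*). \tag{15}$$

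*Step 4: counting the new steps.* Choose $l_0\le C\log(2s)$ so that the last bound in (15) is at most $c_4\mu/2$ for $l=l_0$. Let $t'=a_{l_0}$ if this time is defined, and $t'=t_*$ otherwise. In either case $t'-t_1\le Cs\log(2s)$.

By (12), (13) and Lemma 2.5, the number of quiet new steps in $[t_1,t')$ is at most $Cs\cdot\nu^2s\log^3(2s)$. This is less than $s$ by (8), since $L\ge\log(2s)$.

At a quiet new step in $[t',t_*)$, (13) and (15) give $|(\Gamma e^{t'})_{j_t}|\ge c_4\mu/2$. If there were $s$ such steps, we would have
$$s\,c_4^2\mu^2/4\le\nu^2(K+s)\,C_3^2\mu^2s,$$
which contradicts (8).

Altogether $|T_t|\le2s+4C_3^2s+2s<K$ for all $t\le t_*$, so $t_*=\infty$. By (15) the iterates form a Cauchy sequence. Their limit has $\gamma=0$ by continuity, so it is a minimizer. The rates follow from (15) and $a_l\le Cs(L+l)$. □

## 3. Solving the constrained problem.

The Bregman iteration [17] solves (2), adds the residual back to the data, and repeats. We analyze its first two nontrivial steps, with the inner solver of [10] and a fixed inner tolerance $\tau$.

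> **Algorithm** (*Two Bregman steps*).
> 1. Run the longest-step rule from zero with data $f$. Let $u^{(1)}$ be the first iterate with $\gamma\le\tau$.
> 2. Run it from zero with data $2f-Au^{(1)}$. Let $u^{(2)}$ be the first iterate with $\gamma\le\tau$.

It is known that a Bregman step removes the bias of (2) once the signs are correct, and that inner errors then do not accumulate [17, 18]. The new part of the next theorem is the bound on the total work.

**Theorem 3.1.** *Fix $\beta>0$. Let $f=Ax$, where $x$ is $s$-sparse with at least $\beta s$ positive and $\beta s$ negative entries. Suppose that all nonzero entries have size at least $C\mu\sqrt s$, and that (8) holds with $\theta=\mu>0$. Then $x$ is the unique solution of (1), and for every $0<\tau\le\mu$,*
$$\|u^{(2)}-x\|\le C\tau\sqrt s .$$
*The two runs together use at most $Cs\log(2s+\|f\|/\tau)$ coordinate updates and visit at most $Cs$ coordinates.*

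*Proof.* If $Ae=0$, Lemma 2.3 gives $|x+e|_1-|x|_1\ge|e|_1-2\sqrt s\|e\|\ge\frac34|e|_1$. So $x$ is the unique solution of (1).

Theorem 2.7 applies to the first run. By (10), this run cannot stop before $t_1$, so $u^{(1)}$ satisfies (9).

The second run has data $Ax'$ with $x'=2x-u^{(1)}$. This vector is $C_0s$-sparse, and $\|x'-x\|+\|A(x'-x)\|\le C\mu\sqrt s$. Thus Theorem 2.7 applies again, with $C_0s$ and $\beta/C_0$ in place of $s$ and $\beta$. Since $\|f\|\ge\mu$, this proves the bounds on the work. It also shows that $e=u^{(2)}-x$ is $Cs$-sparse with $\|e\|\le C\mu\sqrt s$.

Let $h^{(i)},\xi^{(i)}$ be the quantities of §2.1 at the end of run $i$. Subtracting the two gradients gives
$$Ge=h^{(1)}-h^{(2)}+\xi^{(1)}-\xi^{(2)} .$$
There are three kinds of coordinates.

* On $\operatorname{supp}x$, the size assumption gives $\xi_j^{(1)}=\xi_j^{(2)}=\mu\operatorname{sign}x_j$. Hence $|(Ge)_j|\le2\tau$.
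* Off $\operatorname{supp}x$, if $|e_j|>\tau$ then $\xi^{(2)}_j=\mu\operatorname{sign}e_j$. Hence $e_j(Ge)_j\le2\tau|e_j|$.
* For the remaining coordinates, $e_j(Ge)_j\le\tau|(Ge)_j|$.

The first case and (6) give $|w^\top e|\le C(\tau+\|e\|/\sqrt s)$. Therefore
$$\kappa\|e\|^2\le\langle e,Ge\rangle\le2\tau|e|_1+\tau\sum_{j\in\operatorname{supp}e}|(Ge)_j|\le C\tau\big(\sqrt s\|e\|+s\tau\big),$$
and $\|e\|\le C\tau\sqrt s$ follows. □

**Remark 2.** Condition (8) does not involve $\tau$, so the same matrix and the same $\lambda$ serve for every accuracy. An update costs $O(n)$ operations once the corresponding column of $G$ is known, and only $O(s)$ columns of $G$ are needed.

## 4. Comparison to other sweeps.

### 4.1. Non-adaptive sweeps.

Without shrinkage, a prescribed sweep pattern is a linear decoder, and a linear decoder cannot recover sparse vectors with unknown support. We show that the shrinkage needs a time proportional to $\lambda$ to make up the difference.

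**Theorem 4.1.** *Let $A$ be any $m\times n$ matrix with unit columns, $m<n$. Let $x$ be a uniformly random permutation of a fixed nonzero $s$-sparse vector, and let $f=Ax$. Suppose that the pattern $(j_t)$ is independent of $x$. It may be random and may depend on $A$. Then, starting from $u^0=0$,*
$$\mathbb E\min\Big\{1,\frac{\|u^t-x\|}{\|x\|}\Big\}\ge1-\frac{m+s}n-\frac t{\lambda\sqrt n\,\|x\|}.$$

*Proof.* Condition on the pattern. Let $v^i$ be the iterates for the same pattern with $\mu=0$. Since $v^t$ is a linear function of $f\in\mathbb R^m$, it lies in a subspace $V$ of dimension at most $m$ that does not depend on $x$.

Put $d^i=u^i-v^i$ and $\alpha_i=\langle a_{j_i},Ad^i\rangle$. Step $i$ changes the $j_i$th coordinate of $d^i$ by $\delta_i=-\alpha_i-\xi^i_{j_i}$. Hence
$$\|Ad^{i+1}\|^2=\|Ad^i\|^2-\alpha_i^2+(\xi_{j_i}^i)^2 .$$
Since $d^0=0$, this gives $\sum_{i<t}\alpha_i^2\le t\mu^2$. It follows that
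$$\Big(\sum_{i<t}\delta_i^2\Big)^{1/2}\le2\mu\sqrt t=\sqrt t/\lambda.$$

Let $\Pi$ be the orthogonal projection onto $(V+\mathbb R\mathbf 1)^\perp$, and let $y=\Pi x$. Let $x^\circ$ be $x$ minus its mean, so that $(1-s/n)\|x\|^2\le\|x^\circ\|^2\le\|x\|^2$. Permutation invariance gives $\mathbb E\,yy^\top=\|x^\circ\|^2\,\Pi/(n-1)$. Since $\operatorname{tr}\Pi\ge n-1-m$ and $\Pi_{jj}\le1-1/n$,
$$\mathbb E\|y\|^2\ge\Big(1-\frac{m+s}n\Big)\|x\|^2,\qquad\mathbb E\,y_j^2\le\frac{\|x\|^2}n .$$
As $y\perp v^t$, we have $\langle y,u^t\rangle=\sum_{i<t}y_{j_i}\delta_i$. The Cauchy–Schwarz inequality then gives $\mathbb E|\langle y,u^t\rangle|\le t\|x\|/(\lambda\sqrt n)$.

Finally, $\|y\|^2-|\langle y,u^t\rangle|$ is at most $\|x\|^2$. It is also at most $\langle y,x-u^t\rangle\le\|x\|\,\|x-u^t\|$. Divide by $\|x\|^2$ and take expectations. □

If $m+s\le3n/4$, the expected relative error is thus at least $1/8$ for all $t\le\lambda\sqrt n\|x\|/8$. Under the hypotheses of Remark 1, every minimizer of (2) lies within $C\sqrt s/\lambda$ of $x$, and a greedy sweep reaches that distance in $O(s\log(n+\lambda\|x\|))$ updates.

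### 4.2. The sequential sweep from zero.

The common factor makes the sequential sweep slower still. Write $G=I+\Lambda+\Lambda^\top$ with $\Lambda$ strictly lower triangular. For a matrix of class $(\rho,\nu)$ with $\nu$ small, the entries of $\Lambda$ below the diagonal are $\rho+O(\nu)$.

Let $F_i=\sum_{j<i}x_j$, and let $D(x)=n^{-1/2}\operatorname{dist}(F,\mathbb R\mathbf 1)$ be the standard deviation of these partial sums.

**Theorem 4.2.** *Fix $x$, let $A$ be as in Proposition 2.2 with $m<n$, and let $f=Ax$. With probability at least $1-\frac{4m}{3(n-1)}-\frac1n$, the result $u^{[l]}$ of $l$ full sequential sweeps from zero satisfies, for every $l$,*
$$|u^{[l]}-x|_1\ge\tfrac\rho2D(x)-C\nu|x|_1-\frac l{2\lambda}.$$

*Proof.* Let $\Pi$ project onto the orthogonal complement of the span of $\mathbf 1$ and the rows of $A$. One sweep satisfies
$$(I+\Lambda)(u^{[l+1]}-u^{[l]})=A^\top(f-Au^{[l]})-\zeta^l$$
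for some $\zeta^l$ with $|\zeta^l|_\infty\le\mu$. Hence $\|\Pi(I+\Lambda)u^{[l]}\|\le l\mu\sqrt n$.

The entries of $I+\Lambda$ have size at most 1, and $\nu\ge n^{-1/2}$. Therefore
$$\|(I+\Lambda)(u^{[l]}-x)\|\le\sqrt n\,|u^{[l]}-x|_1,\qquad\|(I+\Lambda)x-\rho F\|\le C\nu\sqrt n\,|x|_1 .$$
Together these bounds give
$$\rho\|\Pi F\|\le\sqrt n\,\big(l\mu+|u^{[l]}-x|_1+C\nu|x|_1\big).$$

The columns of $A$ are exchangeable, so $\mathbb E\,\Pi$ is a multiple of $I-\mathbf 1\mathbf 1^\top/n$ with trace at least $n-1-m$. Thus the nonnegative variable $nD(x)^2-\|\Pi F\|^2$ has mean at most $nD(x)^2m/(n-1)$. By Markov's inequality, $\|\Pi F\|\ge\sqrt n\,D(x)/2$ except with probability at most $4m/(3(n-1))$. □

For many equal positive spikes that are evenly spaced, $D(x)$ is close to $|x|_1/\sqrt{12}$. On the event in the theorem, and for small $\nu$, a small constant relative $\ell^1$ error then costs $\Omega(n\lambda|x|_1)$ updates.

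### 4.3. The sequential sweep near the solution.

**Theorem 4.3.** *Let $A$ be of class $(\rho,\nu)$, and let $u^*$ be a minimizer of (2) with support $T$ of size $k$. Sweep through $T$ repeatedly in any fixed order. For all starting points in $\mathbb R^T$ close enough to $u^*$, except those in a proper affine subspace,*
$$\liminf_{l\to\infty}\|u^{[l]}-u^*\|^{1/l}\ge1-\Big(\frac{2\pi^2(1-\rho)}{\rho^2}+o(1)\Big)\frac1{k^2}.$$
*Here $o(1)\to0$ as $k\to\infty$ and $\nu\sqrt k\to0$, with $\rho$ fixed. If $|g_j|<\mu$ at $u^*$ for all $j\notin T$, the same holds for sweeps through all $n$ coordinates.*

*Proof.* Restrict $G$ to $T$, list its indices in the order of the sweep, and write $G=I+\Lambda+\Lambda^\top$ as before. Near $u^*$ no sign changes. The step is then $h_j=-(Ge)_j$ with $e=u-u^*$, and $\|Ae\|$ does not increase. So the iterates stay near $u^*$, and each sweep multiplies $e$ by $-(I+\Lambda)^{-1}\Lambda^\top$. Under the last hypothesis, the coordinates outside $T$ remain zero.

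Let
$$H=G^{-1/2}(I+\Lambda-\Lambda^\top)G^{-1/2}.$$
Its symmetric part is $G^{-1}$, so each eigenvalue $z$ has $0<\operatorname{Re}z\le\|G^{-1}\|$. For such $z$ there is $v\ne0$ with $(I+\Lambda-\Lambda^\top)v=zGv$. Then
$$2(I+\Lambda)v=(z+1)Gv,\qquad -2\Lambda^\top v=(z-1)Gv.$$
Thus $(z-1)/(z+1)$ is an eigenvalue of the sweep.

Let $Z_{ij}=\operatorname{sign}(i-j)$ and $\Pi_0=I-\mathbf 1\mathbf 1^\top/k$. In operator norm,
$$\Lambda-\Lambda^\top=\rho Z+O(\nu k),\qquad G^{-1}=\Pi_0/(1-\rho)+o(1).$$
The second relation follows by inverting $w_Tw_T^\top+(1-\rho)I$ and using $\|\Gamma_{TT}\|=o(1)$. Since $\|U^{1/2}-U'^{1/2}\|\le\|U-U'\|^{1/2}$ for positive semidefinite matrices, and $\|Z\|\le k$, we obtain
$$\frac Hk=\frac\rho{1-\rho}\,\frac{\Pi_0Z\Pi_0}k+o(1).$$

The matrix $\Pi_0Z\Pi_0$ is normal and annihilates $\mathbf 1$. For each $k$th root of unity $\omega\ne1$, summing a geometric series shows that $(\omega^j)_j$ is an eigenvector with eigenvalue $(\omega+1)/(\omega-1)$. These eigenvalues are $-\mathrm i\cot(\pi p/k)$ for $1\le p<k$. After division by $k$, the first tends to $-\mathrm i/\pi$ and stays separated from all the others.

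By the Bauer–Fike theorem [6] and continuity of eigenvalues, $H$ therefore has an eigenvalue $z$ with
$$|z|=(1+o(1))\frac{\rho k}{\pi(1-\rho)},\qquad\operatorname{Re}z\le\frac{1+o(1)}{1-\rho}.$$
Consequently
$$\Big|\frac{z-1}{z+1}\Big|^2=1-\frac{4\operatorname{Re}z}{|z+1|^2}\ge1-\frac{4\pi^2(1-\rho)/\rho^2+o(1)}{k^2}.$$
The claim holds for every initial error that is not annihilated by a corresponding left eigenvector. □

**Remark 3.** In the same neighborhood, a longest-step update within $T$ multiplies $\|Ae\|^2$ by at most $1-\kappa/k$, by (5). So one digit costs $O(k)$ greedy updates and $\Omega(k^3)$ sequential ones, whatever the signs of $u^*$. For the minimizer in Theorem 2.7, $k$ is of order $s$.

## 5. Conclusion.

On random matrices whose columns share a common factor, and with $m\ge Csb^2\log^3n$, greedy coordinate descent reaches the accuracy $C\sqrt s/\lambda$ in $O(sb)$ updates. It needs no centering, continuation or refitting. The cost is logarithmic in $\lambda$, while for randomly placed spikes and $m+s\le3n/4$, every non-adaptive sweep from the same start has a cost at least linear in $\lambda$.

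The results have three limits. The constants are not computed, so we make no numerical claim for the $256\times512$ examples in [10]. Condition (8) bounds $\log\lambda$ in terms of $m/s$, so for a fixed matrix the guarantee of arbitrary accuracy in (1) comes from the Bregman step. Finally, Theorems 2.7 and 3.1 need spikes of both signs. For signals of one sign we have proved Theorem 2.6 and the comparisons of §4, but not a global rate of convergence to the exact minimizer.

## REFERENCES

[1] I. Dhillon, P. Ravikumar and A. Tewari, *Nearest neighbor based greedy coordinate descent*, NIPS, 2011.

[2] H. Fang, Z. Fan, Y. Sun and M. Friedlander, *Greed meets sparsity: Understanding and improving greedy coordinate descent for sparse optimization*, AISTATS, 2020.

[3] J. Friedman, T. Hastie, H. Höfling and R. Tibshirani, *Pathwise coordinate optimization*, Ann. Appl. Stat., **1** (2007), 302–332.

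[4] S. Foucart and H. Rauhut, "A Mathematical Introduction to Compressive Sensing," Birkhäuser, 2013.

[5] R. Gribonval and P. Vandergheynst, *On the exponential convergence of matching pursuits in quasi-incoherent dictionaries*, IEEE Trans. Inform. Theory, **52** (2006), 255–261.

[6] R. Horn and C. Johnson, "Matrix Analysis," 2nd edition, Cambridge University Press, 2013.

[7] B. Kashin and A. Saakyan, "Orthogonal Series," American Mathematical Society, 1989.

[8] S. P. Karimireddy, A. Koloskova, S. Stich and M. Jaggi, *Efficient greedy coordinate descent for composite problems*, AISTATS, 2019; arXiv:1810.06999.

[9] C.-P. Lee and S. Wright, *Random permutations fix a worst case for cyclic coordinate descent*, IMA J. Numer. Anal., **39** (2019), 1246–1275.

[10] Y. Li and S. Osher, *Coordinate descent optimization for ℓ¹ minimization with application to compressed sensing; a greedy algorithm*, Inverse Probl. Imaging, **3** (2009), 487–503.

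[11] J. Nutini, M. Schmidt, I. Laradji, M. Friedlander and H. Koepke, *Coordinate descent converges faster with the Gauss–Southwell rule than random selection*, ICML, 2015; arXiv:1506.00552.

[12] R. I. Oliveira, *The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties*, arXiv:1312.2903.

[13] G. Raskutti, M. Wainwright and B. Yu, *Restricted eigenvalue properties for correlated Gaussian designs*, J. Mach. Learn. Res., **11** (2010), 2241–2259.

[14] R. Sun and Y. Ye, *Worst-case complexity of cyclic coordinate descent: O(n²) gap with randomized version*, Math. Program., **185** (2021), 487–520.

[15] J. Tropp, *Greed is good: Algorithmic results for sparse approximation*, IEEE Trans. Inform. Theory, **50** (2004), 2231–2242.

[16] T. Wu and K. Lange, *Coordinate descent algorithms for lasso penalized regression*, Ann. Appl. Stat., **2** (2008), 224–244.

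[17] W. Yin, S. Osher, D. Goldfarb and J. Darbon, *Bregman iterative algorithms for ℓ¹-minimization with applications to compressed sensing*, SIAM J. Imaging Sci., **1** (2008), 143–168.

[18] W. Yin and S. Osher, *Error forgetting of Bregman iteration*, J. Sci. Comput., **54** (2013), 684–695.

[19] T. Zhang, *Sparse recovery with orthogonal matching pursuit under RIP*, IEEE Trans. Inform. Theory, **57** (2011), 6215–6221.

[20] T. Zhao, H. Liu and T. Zhang, *Pathwise coordinate optimization for sparse learning: Algorithm and theory*, Ann. Statist., **46** (2018), 180–218.
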